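# THE FINITE-TIME LIMIT OF DISTRIBUTED INFERENCE OVER NETWORKS WITH UNEQUAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how soon the nodes of a network can learn a strongly convex model from stochastic gradients of unequal quality. For every connected network, noise profile, node and accuracy, we determine the minimax number of iterations over all strategies, up to a factor that depends only on the condition number $\kappa$. It is the cost of a cheapest tour that stops to collect fresh gradients once for each fourfold reduction of the regularized KL divergence. One strategy with two-vector messages attains this limit at all nodes and accuracies simultaneously. On expanders, the best divergence after $i$ iterations initially decays as $e^{-\Theta(\sqrt i)}$, although $e^{\Theta(i)}$ gradients are within reach. We also find the time needed to reach the centralized rate $1/(Ni)$, with sharp dependence on $\kappa$. It is $\Theta(\sqrt\kappa D)$ on tori, $\Theta(\sqrt\kappa\log^2N)$ on expanders, and $\Theta(\sqrt\kappa D\log(N/D))$ on the worst network with $N$ nodes and diameter $D$.

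***Index Terms*—** distributed inference, Kullback-Leibler divergence, transient time, minimax lower bounds, heterogeneous noise.

## 1. INTRODUCTION AND RELATED WORK

Fitting a regression or classification model by regularized maximum likelihood amounts to minimizing a strongly convex cost. The excess cost of an estimate is its regularized Kullback-Leibler (KL) divergence from the best model. Towfic, Chen and Sayed [1] analyzed this task over a network in which node $k$ observes gradients with noise power $\sigma_k^2$. They showed that diffusion with Hastings weights eventually gives every node a divergence of order $1/(i\sum_k\sigma_k^{-2})$. In that limit the topology disappears from the performance expression [2]. The limit does not tell us how long a node must wait, or what it can achieve in the meantime.

A natural guess is that the sum of precisions should simply be restricted to the gradients that have had time to reach the node. This set of reachable data is the benchmark for decentralized decision-making in [3]. In this work, we show that the guess is false for learning from gradients, and we find the law that replaces it. A gradient carries fine information about the optimizer only if it was requested at a point that was already accurate. Every constant-factor improvement therefore requires a new collection of gradients, and the collection times add up. The lower bounds cover all strategies, including randomized ones with unlimited messages and full knowledge of the network.

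Most work on transient times treats particular algorithms through the spectral gap of a combination matrix [4, 5]. Spectral-gap bounds for convex costs appear in [6], and unequal variances are treated for nonconvex costs in [7]. The closest results use oracle models with a causal order, as introduced in [8]. Woodworth, Bullins, Shamir and Srebro [9] determine the minimax error when identical machines communicate periodically. Tyurin and Richtárik [10] treat general graphs with equal variances, and show that collecting minibatches at one pivot node is nearly optimal for nonconvex costs. Both leave logarithmic factors in $N$ open. For strongly convex costs, a logarithmic factor is the entire distance between the guess above and repeated minibatching. On an expander it separates $e^{-i}$ from $e^{-\sqrt i}$.

Several of our tools are borrowed. The inner loop of our algorithm is Lan's accelerated method [11], restarted as in [12], and the clusters are chosen as in Vitali's covering lemma. The first lower bound uses a change-of-measure test of the kind found in [13]. The second uses a smoothed maximum of affine functions [14, 15], together with the randomly revealed coordinates of [9, 16].

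**Notation.** Logarithms are natural, $x_+=\max\{x,0\}$, and $\log^+x=(\log x)_+$. We write $f\lesssim g$ when $f\le Cg$, and $f\asymp g$ when also $g\lesssim f$. Constants $c,C>0$ are absolute unless stated otherwise.

## 2. PROBLEM FORMULATION AND ASSUMPTIONS

The nodes share a cost $J:\mathbb R^M\to\mathbb R$ with minimizer $w^o$. As in [1], the regularized KL divergence of an estimate $w$ is $J(w)-J(w^o)$.

**Assumption 1.** *$J$ is $1$-strongly convex, its gradient is $\kappa$-Lipschitz with $\kappa\ge2$, and $\|w^o\|\le1$.*

Other curvature and distance bounds reduce to this case by rescaling. We set $m=\lceil\sqrt\kappa\,\rceil$.

**Assumption 2.** *At iteration $i\ge1$, node $k$ chooses a query $q_{k,i}$ and observes $\nabla J(q_{k,i})+v_{k,i}$. Conditioned on the past, the noises have zero mean, are uncorrelated across nodes, and satisfy $\mathbb E\|v_{k,i}\|^2\le\sigma_k^2$.*

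We call $\tau_k=\sigma_k^{-2}\in(0,\infty)$ the *precision* of node $k$.

**Assumption 3.** *The network is undirected and connected, with $N\ge2$ nodes, hop distance $d$ and diameter $D$. Messages cross one link per iteration.*

Call a pair $z=(k,i)$ a *point*, and give it precision $\tau_z=\tau_k$. Define the transitive relation
$$(\ell,t)\prec(k,i)\iff i-t\ge\max\{1,d(\ell,k)\}.$$
A *strategy* chooses the query $q_z$ and an estimate $w_z$ as arbitrary measurable functions of a shared random seed and of the observations at points $z'\prec z$. Let $T_k(n)$ be the least $i$ such that, in every dimension $M$, some strategy guarantees
$$\mathbb E\,J(w_{k,i})-J(w^o)\le4^{-n}\tag{1}$$
for all costs and noises satisfying Assumptions 1–2.

The precision that node $v$ can gather in $r$ iterations, and the time it needs to gather precision $Q$, are
$$I_v(r)=\sum_\ell\tau_\ell\,\big(r-d(v,\ell)\big)_+,\qquad \rho_v(Q)=\min\{r\in\{1,2,\dots\}:I_v(r)\ge Q\}.$$
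The quantity that governs $T_k(n)$ is the *tour cost*
$$\boxed{\;\Gamma_k(n)=\min_{v_1,\dots,v_n}\ \sum_{j=1}^n\Big[m\,\rho_{v_j}(4^j/m)+d(v_j,v_{j+1})\Big],\qquad v_{n+1}=k.\;}\tag{2}$$
It can be computed by dynamic programming over $n$, and $\Gamma_k(n)\ge mn$.

We record two elementary facts. The points that precede $(v,t)$ by at most $\Delta$ iterations satisfy
$$\sum_{(\ell,t')\prec(v,t),\ t'\ge t-\Delta}\tau_\ell\ \le\ I_v(\Delta+1).\tag{3}$$
Also, the base $4$ in (2) is immaterial.

**Lemma 1.** *Let $K\ge2$, and let $P_1,\dots,P_h>0$ satisfy $P_1\le K$, $P_{j+1}\le KP_j$ and $KP_h\ge4^n$. Then, for any nodes $v_1,\dots,v_h$ and $v_{h+1}=k$,*
$$\Gamma_k(n)\le C_K\sum_{j=1}^h\big[m\rho_{v_j}(P_j/m)+d(v_j,v_{j+1})\big].$$

*Proof.* For integers $s\ge1$ we have $I_v(sr)\ge sI_v(r)$, so $\rho_v(sQ)\le s\rho_v(Q)$. Place stop $p$ of the tour at $v_j$, where $j$ is the first index with $KP_j\ge4^p$. This index is nondecreasing in $p$, and each value is used at most $1+2\log_4K$ times. The triangle inequality bounds the travel cost. ∎

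We now describe the strategy. For each level $j\ge1$, give node $v$ the radius $r_v=\rho_v(4^j/m)$ and the ball $\{\ell:d(v,\ell)<r_v\}$. Scan the balls by increasing radius, keeping each one that is disjoint from those already kept. The kept balls are the *level-$j$ clusters*. They depend only on the graph, the noise profile and $\kappa$, and are computed in advance.

---

**Algorithm 1 (Multilevel cluster strategy)**

Each node holds an estimate and a level, both initially $0$.

1. At every iteration, each node sends its estimate and level to its neighbors. If it receives a higher level, it adopts the highest pair received, breaking ties by node index.
2. A node at level $j-1$ serves only its level-$j$ cluster, if it has one.
3. When the center of a level-$j$ cluster reaches level $j-1$, it sets $x_0=\psi_0$ equal to its estimate. With $\alpha_s=2/(s+1)$ and $\gamma=1/(256m^2)$, it runs, for $s=1,\dots,64m$,
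$$\begin{aligned}y_s&=(1-\alpha_s)x_{s-1}+\alpha_s\psi_{s-1},\\ \psi_s&=\Pi(\psi_{s-1}-\gamma s\,\widehat g_s),\\ x_s&=(1-\alpha_s)x_{s-1}+\alpha_s\psi_s,\end{aligned}$$
where $\Pi$ projects onto the unit ball.
4. To form $\widehat g_s$ in a cluster of radius $r$, the center sends $y_s$ down a shortest-path tree. A member at depth $p$ queries $y_s$ a total of $r-p$ times. The precision-weighted gradients are summed up the tree and divided by their total precision.
5. The run is abandoned if a member stops serving. If it completes while the center is still at level $j-1$, the center adopts $x_{64m}$ and level $j$.

---

Each message contains at most two vectors and a level. All queries lie in the unit ball. The upper bounds below therefore also cover the extra noise term $\alpha\|w-w^o\|^2$ of [1], with $\sigma_k^2$ replaced by $\sigma_k^2+4\alpha$.

## 3. FINITE-TIME BEHAVIOR OF THE KL DIVERGENCE

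Our main result identifies the tour cost with the minimax learning time.

**Theorem 1 (Finite-time law).** *There are absolute constants $c>0$ and $n_0$ such that, for every network, noise profile, $\kappa\ge2$, node $k$ and $n\ge n_0$,*
$$\frac{c\,\Gamma_k(n)}{\min\{\sqrt\kappa,\ \log(N\Gamma_k(n))\}}\ \le\ T_k(n)\ \le\ 132\,\Gamma_k(n).\tag{4}$$
*In particular, $T_k(n)\asymp\Gamma_k(n)$ for fixed $\kappa$. Moreover:*

*(a) Algorithm 1 satisfies (1) for all $k$, all $n\ge1$ and all $i\ge132\,\Gamma_k(n)$.*

*(b) The lower bound $c\,\Gamma_k(n)/\sqrt\kappa$ already holds for infinitely differentiable costs with Hessian between $I$ and $2I$, additive Gaussian noise, and dimension $M=O(\log(N\Gamma_k(n)))$.*

*Proof.* Write $\Gamma=\Gamma_k(n)$. Steps 1–2 prove (a), Steps 3–5 prove (b), and Steps 6–8 prove the remaining lower bound.

**Step 1: accuracy of a level.** The evolution of the levels does not depend on the data. We show by induction that every level-$j$ estimate $x$ satisfies $\mathbb E\|x-w^o\|^2\le4^{-j}$, and that $\mathbb EJ(x)-J(w^o)\le4^{-j}/2$ when $j\ge1$. Level $0$ is covered by Assumption 1.

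In a level-$j$ run, the error $\nu_s=\widehat g_s-\nabla J(y_s)$ has conditional mean zero and second moment at most $m4^{-j}$. Put $E_s=\frac{s(s+1)}2\,(J(x_s)-J(w^o))$. Smoothness and convexity at $y_s$ give
$$E_s\le E_{s-1}+s\langle\nabla J(y_s),\psi_s-w^o\rangle+\kappa\|\psi_s-\psi_{s-1}\|^2 .$$
The projection gives
$$2\gamma s\langle\widehat g_s,\psi_s-w^o\rangle\le\|\psi_{s-1}-w^o\|^2-\|\psi_s-w^o\|^2-\|\psi_s-\psi_{s-1}\|^2 .$$
In addition, $\mathbb E\langle\nu_s,\psi_{s-1}-w^o\rangle=0$ and
$$-s\langle\nu_s,\psi_s-\psi_{s-1}\rangle\le\gamma s^2\|\nu_s\|^2+\|\psi_s-\psi_{s-1}\|^2/(4\gamma).$$
Since $\kappa\le1/(4\gamma)$, summing over $s\le64m$ yields
$$\mathbb EJ(x_{64m})-J(w^o)\le\frac{4^{1-j}}{\gamma(64m)^2}+\gamma\cdot64m\cdot m4^{-j}=\frac{4^{-j}}2 .$$
Strong convexity completes the induction.

**Step 2: time to reach a level.** Let $t_j(v)$ be the first iteration at which $v$ has level at least $j$. Then $t_0(v)=1$ and $t_j(u)\le t_j(v)+d(u,v)$.

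One pooled gradient takes at most $2r_u$ iterations in the cluster centered at $u$. Every member has level at least $j-1$ when the first query point arrives. So either the run completes within $128mr_u$ iterations, or some member reaches level $j$ or higher during that time and $u$ hears of it within $r_u$ more. In both cases $t_j(u)\le t_{j-1}(u)+129mr_u$.

The ball of any node $v$ meets a cluster whose center $u$ has $r_u\le r_v$, and then $d(u,v)\le2r_v$. As $m\ge2$, we obtain
$$t_j(v)\le t_{j-1}(v)+131\,m\rho_v(4^j/m).$$
Following an optimal tour gives $t_n(k)\le1+131\Gamma\le132\Gamma$, which proves (a).

For the lower bounds, suppose that a strategy satisfies (1) at $(k,i)$. We may take $q_{k,i}=w_{k,i}$, since this query does not affect the estimate. Only points up to time $i$ are considered.

**Step 3: nested windows.** We may assume $i\le\Gamma$. Take $M=\lceil32\log(2N\Gamma^2)\rceil$. By the Gilbert–Varshamov bound, there is a set $\mathcal U$ of at least $e^{M/8}$ unit vectors at mutual distance at least $1$.

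For a small absolute constant $\delta$, set $a_1=1/2$ and $a_{j+1}=\delta a_j/4$. Let $h\le n$ be the largest index with $a_h^2>64\cdot4^{-n}$. Draw $u_1,\dots,u_h$ independently and uniformly from $\mathcal U$, and put $c_j=\sum_{s\le j}a_su_s$. Let the *window* $W_j$ be the closed ball with center $c_{j-1}$ and radius $a_j/\delta$. Thus $W_{j+1}$ has center $c_j$ and radius $a_j/4$, and it lies in the concentric ball of $W_j$ with half the radius.

Let $\chi$ be a smooth radial function, with a profile independent of $M$, that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Define
$$f_j(w)=a_j\langle u_j,w-c_{j-1}\rangle\,\chi\!\left(\frac{\delta(w-c_{j-1})}{a_j}\right),\qquad J=\frac32\Big(\frac12\|w\|^2-\sum_{j=1}^hf_j\Big).$$
Differentiation gives $\|\nabla f_j\|\lesssim a_j$ and $\|\nabla^2f_j\|\lesssim\delta$. The Hessians of the $f_j$ are supported on disjoint annuli. Hence $I\le\nabla^2J\le2I$ for small $\delta$. Near $c_h$ all cutoffs equal $1$, so $w^o=c_h$ and $\|w^o\|\le1$. Let the noises be independent with law $\mathcal N(0,\sigma_\ell^2I/M)$.

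**Step 4: the precision needed to enter a window.** Define
$$S_j(z)=\sum_{z'\prec z}\tau_{z'}\,\mathbf 1\{q_{z'}\in W_j\},\qquad P_j=c_*/a_j^2,$$
where $c_*$ is a small absolute constant. We claim that, for each $z$ and $j\le h$,
$$\mathbb P\big(q_z\in W_{j+1},\ S_j(z)<P_j\big)\le e^{-M/32}.\tag{5}$$

Fix the seed and $u_1,\dots,u_{j-1}$. By transitivity, the observations at points $z'\prec z$ determine all queries at those points, as well as $q_z$. Let $\mathbb P_u$ be their law given $u=(u_j,\dots,u_h)$. Let $\mathbb P_0$ be their law when $f_j,\dots,f_h$ are deleted from $J$.

The two gradient fields differ by a shift $b(q)$ with $\|b(q)\|\lesssim a_j\mathbf 1\{q\in W_j\}$. Put $V=M\sum_{z'\prec z}\tau_{z'}\|b(q_{z'})\|^2$. On the event $\mathcal E$ in (5) we have $V\le M/16$, provided $c_*$ is small.

Let $\Lambda=d\mathbb P_u/d\mathbb P_0$, which is a product of conditional Gaussian likelihood ratios. Then $\Lambda^2e^{-V}$ is the likelihood ratio for the shift $2b$, so it has mean $1$ under $\mathbb P_0$. The Cauchy–Schwarz inequality gives
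$$\mathbb P_u(\mathcal E)=\mathbb E_0[\Lambda\mathbf 1_{\mathcal E}]\le e^{M/32}\,\mathbb P_0(\mathcal E)^{1/2}.$$
As a set of observation sequences, $\mathcal E$ depends on $u$ only through $u_j$. Different values of $u_j$ give disjoint windows $W_{j+1}$, and hence disjoint events. The average of $\mathbb P_0(\mathcal E)$ is therefore at most $e^{-M/8}$. Jensen's inequality proves (5).

**Step 5: extracting a tour.** By a union bound, with probability at least $1/2$ none of the events in (5) occurs. By (1), strong convexity and Markov's inequality, $w_{k,i}\in W_{h+1}$ with probability greater than $1/2$. Fix an outcome with both properties.

Set $z_h=(k,i)$. Given $z_j=(v_j,t_j)$ with query in $W_{j+1}$, we have $S_j(z_j)\ge P_j$. Let $z_{j-1}$ be an earliest point contributing to this sum, and put $\Delta_j=t_j-t_{j-1}$. Then $\Delta_j\ge\max\{1,d(v_{j-1},v_j)\}$. By (3),
$$\rho_{v_j}(P_j)\le\Delta_j+1\le2\Delta_j .$$
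Since $\sum_j\Delta_j\le i$, Lemma 1 gives $\Gamma\lesssim mi$. This proves (b).

**Step 6: a chain with about $\sqrt\kappa$ links per level.** For $\kappa<65$, part (b) already gives (4). Assume $\kappa\ge65$, and discard the notation of Steps 3–5. Put
$$L=\kappa-1,\quad\eta=\frac4{\sqrt L}\le\frac12,\quad e_j=(1-\eta)^{j-1},\quad a_j^2=\eta e_j,\quad g_j=\frac{3a_j}\eta .$$
Then $e_j-e_{j+1}=a_j^2$, $\ g_ja_j=3e_j$, and $g_j^2/L=9a_j^2/16$.

Let $h$ be the largest index with $e_h>64\cdot4^{-n}$, and choose $H$ with $e_{H+1}\le e_h/2$. Draw a uniformly random orthonormal system $u_1,\dots,u_H$ in $\mathbb R^M$. Write $w^{(j)}=\langle u_j,w\rangle$ and $c_j=\sum_{s\le j}a_su_s$. Define
$$A_0(w)=\|w\|^2-7,\qquad A_j(w)=\tfrac32e_j-\langle c_{j-1},w\rangle-g_jw^{(j)}\quad(1\le j\le H+1),$$
where the last term is omitted for $j=H+1$. Set
$$J(w)=\frac12\|w\|^2+\min_y\Big\{\max_{0\le j\le H+1}A_j(y)+\frac L2\|y-w\|^2\Big\}.\tag{6}$$
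The second term is a Moreau envelope. It is convex, and its gradient $L(w-y)$, with $y$ the minimizer, is $L$-Lipschitz. For $1\le j<p\le H+1$ we have
$$A_p(y)-A_j(y)=g_jy^{(j)}-g_py^{(p)}-\sum_{s=j}^{p-1}a_s\big(\tfrac32a_s+y^{(s)}\big).\tag{7}$$

Let $G_j$ be the gradient of (6) when only $A_0,\dots,A_j$ are kept. Let $\widetilde G_j$ be the gradient when the term $g_jw^{(j)}$ is also deleted from $A_j$. Thus $G_j$ involves only $u_1,\dots,u_j$, and $\widetilde G_j$ involves only $u_1,\dots,u_{j-1}$. There are $R\ge2$ and $0<\zeta\le a_H/2$, independent of $M$, such that:

(i) $w^o=c_H$, so Assumption 1 holds.

(ii) For $\|w\|>R$, $\nabla J(w)$ does not depend on the $u_j$.

(iii) If $j\le H$ and $|w^{(s)}|\le\zeta$ for all $s\ge j$, then $\nabla J(w)=G_j(w)$ and $\|G_j(w)-\widetilde G_j(w)\|\le2g_j$.

For (i), take $y=(1+1/L)c_H$. By (7),
$$A_{H+1}(y)-A_j(y)\ge3(1+1/L)e_j-(5/2+1/L)e_j>0,$$
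and also $A_0(y)<-2\le A_{H+1}(y)$. Hence $y$ is the minimizer in (6) for $w=c_H$, and $\nabla J(c_H)=0$. Property (ii) holds because $A_0$ dominates the affine pieces far from the origin.

For (iii), the minimizer $y$ that defines $G_j(w)$ satisfies
$$\Big(1+\frac{2\theta_0}L\Big)y=w+\frac1L\sum_{s=1}^j\theta_s(c_{s-1}+g_su_s)$$
for some convex weights $\theta_s$. Hence $-\zeta\le y^{(j)}\le\zeta+g_j/L$, and $|y^{(s)}|\le\zeta$ for $s>j$. By (7), for $p>j$ the difference $A_p(y)-A_j(y)$ is at most $(\frac9{16}-\frac32)a_j^2$ plus a term that vanishes with $\zeta$. For small $\zeta$ the later pieces are therefore inactive, and $\nabla J(w)=G_j(w)$.

Similarly, the minimizer $\tilde y$ that defines $\widetilde G_j(w)$ has $|\tilde y^{(j)}|\le\zeta$. The two objectives are $L$-strongly convex and differ at any $x$ by at most $g_j|x^{(j)}|$. So, for small $\zeta$,
$$L\|y-\tilde y\|^2\le g_j\big(|y^{(j)}|+|\tilde y^{(j)}|\big)\le4g_j^2/L,$$
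which proves (iii).

**Step 7: progress requires a causal chain.** Put $Q_j=1/(4g_j^2)=\eta/(36e_j)$. Then
$$Q_1\asymp1/m,\qquad Q_h\asymp4^n/m,\qquad Q_{j+1}=Q_j/(1-\eta).\tag{8}$$
Give each point $z$ an independent uniform variable $\xi_z\in[0,1]$. Call $z$ a *$j$-success* if $\xi_z\le\pi_{z,j}:=\min\{1,\tau_z/Q_j\}$.

At a query $w$, let $j\ge1$ be the least index such that $|w^{(s)}|\le\zeta$ for all $j\le s\le H$. If $\|w\|>R$ or $j=H+1$, return the exact gradient. Otherwise return
$$\widetilde G_j(w)+\frac{\mathbf 1\{z\text{ is a }j\text{-success}\}}{\pi_{z,j}}\big(G_j(w)-\widetilde G_j(w)\big).$$
By (iii), this oracle satisfies Assumption 2.

Let $\lambda(z)\le H$ be the greatest length of a chain $z_1\prec\dots\prec z_\lambda\prec z$ in which each $z_j$ is a $j$-success. It depends only on the variables $\xi$. We claim that
$$\mathbb P\big(\lambda(k,i)\ge h\big)\ge1/2.\tag{9}$$

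Fix $\xi$ and the seed. Consider an auxiliary oracle that, at $z$, computes the index $j$ by testing only the coordinates $s\le\lambda(z)$. Apart from the query, its answer involves only $u_1,\dots,u_{\lambda(z)}$, unless $z$ is a $(\lambda(z)+1)$-success. In that case it may also involve $u_{\lambda(z)+1}$, but then $\lambda(z')>\lambda(z)$ for all $z'\succ z$. By induction, the auxiliary query at $z$ is a function of $u_1,\dots,u_{\lambda(z)}$.

If this query has norm at most $R$, each of its later coordinates has conditional second moment at most $R^2/(M-H)$. There are finitely many points. So, with probability tending to $1$ as $M\to\infty$, all these coordinates are at most $\zeta$ in magnitude, and the true and auxiliary runs coincide.

On that event, $\lambda(k,i)<h$ forces either $\|w_{k,i}\|>R$ or $|w_{k,i}^{(s)}|\le a_s/2$ for $h\le s\le H$. In both cases $\|w_{k,i}-w^o\|^2\ge e_h/8$, so the divergence exceeds $4\cdot4^{-n}$. By (1), this has probability at most $1/4$. Letting $M\to\infty$ proves (9).

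**Step 8: the logarithmic bound.** Assume $i\le\Gamma$, and note that $h\lesssim mn\le\Gamma$. Choose an integer $b\asymp\log(N\Gamma)$ with $b!>2Nih$. If $m<b$, part (b) gives (4), so let $m\ge b$.

Fix $j$ and a point $z=(v,t)$. By (3), the points that precede $z$ by at most $\rho_v(Q_j)-2$ iterations have total precision below $Q_j$. A set of $b$ points can be ordered as a chain in at most one way. Hence these points contain a chain of successes with indices $j,\dots,j+b-1$ with probability at most $1/b!$.

By (9) and a union bound, there is a chain $z_1\prec\dots\prec z_{h+1}=(k,i)$, with $z_j=(v_j,t_j)$, such that
$$t_{j+b}-t_j\ge\max\{1,\rho_{v_{j+b}}(Q_j)-1\}\ge\tfrac12\rho_{v_{j+b}}(Q_j)\qquad(j+b\le h+1).$$
Split its links into consecutive groups of $m$, discarding an initial remainder. There is at least one group when $n_0$ is large. Each group contains at least $m/(2b)$ disjoint blocks of $b$ links. Its duration is therefore at least $\frac m{4b}\rho_v(Q)$, where $Q$ is its first threshold and $v$ is some node that it visits.

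Since $\eta m\asymp1$, (8) shows that the numbers $mQ$ satisfy the hypotheses of Lemma 1 with an absolute $K$. The selected nodes lie in order on a causal chain, so their travel cost is at most $i$. Hence $\Gamma\lesssim bi$, which completes the proof of (4). ∎

When $\kappa$ grows with the network, a weighted count of the same chains often removes the logarithm in (4).

**Theorem 2 (Dependence on the condition number).** *Let $\kappa\ge65$ and $n\ge n_0$. For $\beta>0$, define*
$$Z(\beta)=1+\Big(1+\frac1\beta\Big)\max_v\sum_\ell\tau_\ell\,e^{-\beta d(v,\ell)}.$$
*Then every node satisfies*
$$T_k(n)\ge\frac{c\,mX^2-1}\beta,\qquad X=\log^+\frac{c\,4^n}{m\,Z(\beta)}.\tag{10}$$

*Proof.* Let $i=T_k(n)$, so that (9) holds. For every $(v,t)$,
$$\sum_{(\ell,t')\prec(v,t)}\tau_\ell\, e^{-\beta(t-t')}\le Z(\beta).$$
The points of a chain are distinct, and its total duration is at most $i$. Summing over the possible points $z_h,z_{h-1},\dots,z_p$ gives, for every $p\le h$,
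$$\frac12\le e^{\beta i}\prod_{j=p}^h\frac{Z(\beta)}{Q_j}.$$
The best choice of $p$ yields $\beta i+1\ge\sum_{j\le h}\log^+(Q_j/Z(\beta))$. The numbers $\log Q_j$ increase in equal steps of size at most $2\eta$, and $Q_1<1\le Z(\beta)$. The sum is therefore at least $[\log^+(Q_h/Z(\beta))]^2/(4\eta)$. Now use (8) and $\eta\asymp1/m$. ∎

Theorem 1 also shows that unequal noise cannot lengthen the wait beyond a bound set by $N$, $D$ and $\kappa$.

**Corollary 1.** *Let $S=\sum_k\sigma_k^{-2}$. For every network, noise profile, node and $n\ge1$,*
$$T_k(n)\lesssim\Gamma_k(n)\lesssim\frac{4^n}S+\sqrt\kappa\,n+\sqrt\kappa\,D\log\frac{2N}D .\tag{11}$$

*Proof.* Traverse a spanning tree by a walk with fewer than $2N$ positions. Place each precision at one position occupied by its node, and pad the list with zeros to a power of two below $4N$. Repeatedly keep the heavier half, ending at a node $v$.

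For $r\le N$, the nodes at distance less than $r$ from $v$ then have total precision at least $Sr/(8N)$. Hence $I_v(r)\ge Sr^2/(16N)$, and so $\rho_v(Q)\le1+4\sqrt{NQ/S}$ when $Q\le SD^2/(16N)$. For every $Q$ we also have $\rho_v(Q)\le1+D+Q/S$.

Use the tour that stays at $v$. Apart from the additive $1$ per level, the levels with $Q\le SD^2/(16N)$ and those with $Q\ge SD$ contribute geometric series. Each of the $O(\log(2N/D))$ levels in between has $\rho_v(Q)\lesssim D$. ∎

The first two terms of (11) are the running time of accelerated, optimally weighted centralized processing [12]. The last term does not involve the noise. In contrast, the Hastings rule of [1] makes a unit-variance leaf give weight at most $\sigma^{-2}$ to a hub of variance $\sigma^2$. Mixing through a noisy hub can thus be arbitrarily slow.

## 4. TRANSIENT TIMES OF STANDARD NETWORKS

To illustrate the results, let $\sigma_k^2=1$ for all $k$, and fix a sufficiently large constant $K$. The *optimal transient time* is the least $i_0$ such that some strategy guarantees divergence at most $K/(Ni)$ at all nodes for all $i\ge i_0$. By *expanders* we mean bounded-degree graphs in which every ball of radius $r$ has at least $\min\{N,e^{c'r}\}$ nodes, for a fixed $c'>0$. Constants in this section may depend on $K$, the degree bound and $c'$.

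**Corollary 2.** *For $65\le\kappa\le N$ and large $N$, the optimal transient time has the following order.*

| Network | Optimal transient time |
|---|---|
| Torus of fixed dimension with equal sides | $\sqrt\kappa\,D$ |
| Expander | $\sqrt\kappa\,\log^2N$ |
| Worst network of diameter at most $D$, where $4\le D\le cN$ | $\sqrt\kappa\,D\log(N/D)$ |

*Proof.* On a $p$-dimensional torus, $\rho_v(Q)\lesssim1+Q^{1/(p+1)}+Q/N$. On an expander, $\rho_v(Q)\lesssim1+\log^+\min\{Q,N\}+Q/N$. Summing over levels, or using (11) for the last row, bounds $\Gamma_k(n)$ by a constant times $4^n/N+mn$ plus the table entry. Each entry is $\gtrsim m\log N$. The upper bounds follow from Theorem 1(a), with $4^n$ a small multiple of $Ni$.

For each lower bound we exhibit one time $i$ at which the target fails. Let $n$ be the largest integer with $4^{-n}\ge K/(Ni)$. It suffices to show that (10) gives $T_k(n)>i$.

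*Torus.* Take $\beta=B/D$ and $i=\lceil mD/B\rceil$. Then $Z(\beta)\lesssim\beta^{-p-1}$ and $N\asymp D^p$, so $X\ge p\log B-O(1)$. A large constant $B$ suffices.

*Expander.* A large constant $\beta$ gives $Z(\beta)=O(1)$. For $i=\lceil c_1m\log^2N\rceil$ and large $N$, we have $X\ge\frac12\log N$. A small constant $c_1$ suffices.

*Worst network.* Join $s=\lfloor\sqrt{N/D}\rfloor$ paths of length $r=\lfloor D/2\rfloor-1$ at a hub. Attach the remaining nodes as leaves, spread evenly over the path ends. The paths contain $O(N/s)$ nodes. From any node, the leaves of all but one path are at distance at least $r$. Thus $\beta=(\log s)/r$ gives $Z(\beta)\lesssim DN/s$. For $i=\lceil c_1mD\log s\rceil$ and large $s$, we have $X\ge\frac12\log s$. Again a small $c_1$ suffices. ∎

For fixed $\kappa$ on an expander, Theorem 1 gives $T_k(n)\asymp\sum_{j\le n}j\asymp n^2$ as long as $4^n\le N$. The minimax divergence in this range is therefore $e^{-\Theta(\sqrt i)}$. Every node can hear from the whole network in $O(\log N)$ iterations, yet no strategy attains the full benefit of cooperation before order $\log^2N$.

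Theorem 2 also applies to the periodic communication model of [9].

**Corollary 3.** *Let $N$ unit-variance machines each make $H$ adaptive queries per round, and exchange everything after each of $R$ rounds. Let $65\le\kappa\le N$ with $N$ large. Guaranteeing divergence at most $K/(NHR)$ requires $R\gtrsim\sqrt\kappa\log N$, however large $H$ is.*

*Proof.* Place the machines at the ends of $N$ paths of length $H$ joined at a hub. Give the other nodes total precision $1$. The procedure runs on this network within $4HR$ iterations. For $\beta=(\log N)/H$ we have $Z(\beta)\lesssim H$. The guarantee gives (1) with $4^n\gtrsim NH$, so $X\ge\frac13\log N$. Then (10) yields $HR\gtrsim mH\log N$. ∎

Two limitations remain. First, when $\kappa$ is unbounded and the network is arbitrary, we have not closed the gap in (4). Second, the lower bounds are minimax statements about gradient access under Assumptions 1–2. The hard costs have rapidly varying Hessians, so quadratic costs or access to raw data may permit faster learning. Within the stated model and for any fixed $\kappa$, the tour cost (2) determines the learning time of every node on every network up to a constant factor.

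## 5. REFERENCES

[1] Z. J. Towfic, J. Chen, and A. H. Sayed, "Distributed inference over regression and classification models," in *Proc. IEEE ICASSP*, 2013.

[2] Z. J. Towfic, J. Chen, and A. H. Sayed, "Excess-risk of distributed stochastic learners," *IEEE Trans. Information Theory*, vol. 62, 2016.

[3] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[4] S. Pu, A. Olshevsky, and I. Ch. Paschalidis, "A sharp estimate on the transient time of distributed stochastic gradient descent," *IEEE Trans. Automatic Control*, vol. 67, 2022.

[5] K. Yuan, S. A. Alghunaim, and X. Huang, "Removing data heterogeneity influence enhances network topology dependence of decentralized SGD," *J. Machine Learning Research*, vol. 24, 2023.

[6] N. Kluger, A. Attia, and T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757, 2026.

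[7] H. Chen, K. Wei, and L. Luo, "Decentralized non-convex stochastic optimization with heterogeneous variance," arXiv:2602.11789, 2026.

[8] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[9] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *Proc. COLT*, 2021.

[10] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," in *Proc. NeurIPS*, 2024.

[11] G. Lan, "An optimal method for stochastic composite optimization," *Mathematical Programming*, vol. 133, 2012.

[12] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: Shrinking procedures and optimal algorithms," *SIAM J. Optimization*, vol. 23, 2013.

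[13] M. Raginsky and A. Rakhlin, "Information-based complexity, feedback and dynamics in convex programming," *IEEE Trans. Information Theory*, vol. 57, 2011.

[14] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.

[15] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[16] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.
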